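# Highly Connected Formations Stay Localizable along Almost Every Motion under Any Mixture of One-Way Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formation can lose localizability while it moves. We give a condition on the directed sensing graph that prevents this, in $\mathbb R^d$ for every $d\ge2$ and for any mixture of relative-position, bearing, distance, angle and ratio-of-distance sensors. Each agent measures only its own neighbors, in its own frame, without noise. Let $K=d(d+1)+4$. If every follower has $K+c$ disjoint paths to the leaders, then the configurations not determined by the measurements and the leaders' positions have codimension at least $c+1$. The same holds with only $d+1+c$ leaders if all agents sense and the graph is strongly $(K+c)$-connected. For $c=0$, generic formations are therefore localizable. For $c=1$, any Lipschitz motion, shifted by almost any constant offset, is localizable at every instant. The constant $K$ cannot be lowered below $d(d+1)$. If $c=1$, measurements are relayed without delay, and the localization equations are solved exactly, then a memoryless controller reaches a generic maneuvering target in finite time from almost every initial state.

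## I. Introduction

A multi-agent system that localizes itself from relative measurements faces two questions. Do the measurements determine the positions? Do they continue to do so while the agents move?

Fang, Xie and Li [1] treat five types of measurements in one scheme for localization and formation maneuver control. Their graph is layered, hence acyclic, and each follower uses the mutual geometry of its neighbors to form a linear displacement constraint, following [2], [3]. They identify loss of localizability during the transient as a main obstacle, and make each follower wait in a maintaining mode until its neighbors have arrived. Other works add a perturbation to escape unlocalizable configurations [4], or steer the agents to preserve infinitesimal rigidity [5], [6].

Even the static question is difficult when each agent has only its own readings. For distances on undirected graphs, 6-connectivity gives generic rigidity [7] and global rigidity [8] in the plane. Villányi [9] proved that $d(d+1)$-connectivity gives global rigidity in $\mathbb R^d$, and related methods apply to other rigidity matroids [10]. For angles, graph characterizations are known for undirected planar networks [11]. These results do not cover heterogeneous one-way sensing, where each agent carries an unknown scale or rotation and a link may be measured from one end only. They also concern generic configurations, whereas a moving network necessarily visits nongeneric ones.

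**Table I. Comparison with the closest results.**

| Work | Measurements | Graph | Conclusion |
|---|---|---|---|
| [1] | Five types, with the geometry among neighbors | Layered, $(d+1)$-rooted | Convergence by switching; localizability may be lost |
| [9] | Distances | Undirected, $d(d+1)$-connected | Generic uniqueness |
| [11] | Angles, $d=2$ | Undirected, Laman | Generic uniqueness |
| This paper | Five types, own readings only | Directed, $(d^2+d+5)$-rooted | Uniqueness throughout almost every motion |

The contributions are as follows, with $K=d(d+1)+4$.

1. Every $K$-rooted directed network is localizable at generic configurations, for every assignment of the five sensor types (Theorem 1). No layers, triangles or mutual links are needed. The constant is within four of the best possible in every dimension (Proposition 1).
2. Each additional disjoint path raises the guaranteed codimension of the unlocalizable set by one (Theorem 2). One additional path keeps almost every motion localizable at all times (Corollary 1).
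3. On such graphs, with exact and delay-free localization, a generic target can be tracked without a maintaining mode or persistent excitation (Theorem 3).

The proof of Theorem 1 uses the random vertex ordering of Villányi [9] and a version of his set-system inequality. We apply the ordering to a transcendence-degree count, similar in form to Hrushovski's predimension [12]. The new steps are the local bounds for sensors with an unknown scale or rotation, and an accounting that works with one-way links. Our graph condition requires more connectivity than that of [1], so the result of [1] is not a special case.

Section II states the problem. Sections III and IV treat generic and moving formations, and Section V gives the controller. Section VI contains examples on tightness, and Section VII concludes. The sensor-specific calculations are in the Appendix.

## II. Problem Statement

### A. Notations

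Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ agents, divided into leaders $\mathcal V_l$ and followers $\mathcal V_f$. An edge $(i,j)$ means that $i$ senses $j$ and receives messages from $j$. Write $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$, and call $i$ a *sensing agent* if $\mathcal N_i\ne\emptyset$. Throughout,
$$d\ge2,\qquad B=\tfrac12d(d+1),\qquad K=2B+4 .$$

A configuration $p\in\mathbb R^{nd}$ is *admissible* if $p_i\neq p_j$ on every edge. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Put $d_{ij}=\|p_j-p_i\|$ and $g_{ij}=(p_j-p_i)/d_{ij}$.

Each sensing agent has one of five sensors, which determines a *reduced reading* $f_i(p)$.

- A *range-type* sensor measures distances or ratios of distances. It determines $f_i(p)=(d_{ij}/d_{ik})_{j,k\in\mathcal N_i}$.
- A *direction-type* sensor measures relative positions, bearings or angles, in a frame of unknown orientation. It determines $f_i(p)=(g_{ij}^Tg_{ik})_{j,k\in\mathcal N_i}$.

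Let $f$ collect all the $f_i$.

**Definition 1.** An admissible $p$ is *localizable* if no other admissible $q$ has the same leader positions and $f(q)=f(p)$. It is *regularly localizable* if, in addition, the Jacobian of $f$ with respect to the follower positions has full column rank at $p$.

The actual readings determine $f$, so at a localizable configuration they determine all positions.

**Definition 2.** For an integer $c\ge0$, the network satisfies condition $(\mathrm G_c)$ if one of the following holds.

(i) It is $(K+c)$-*rooted*: the leaders do not sense, and each follower has $K+c$ directed paths to distinct leaders that share only their first agent.

(ii) It is strongly $(K+c)$-connected, meaning that it has more than $K+c$ agents and stays strongly connected after any $K+c-1$ are deleted, and it has at least $d+1+c$ leaders.

Under $(\mathrm G_c)$, every sensing agent has at least $K+c$ neighbors. Deleting at most $c$ agents leaves a network satisfying $(\mathrm G_0)$.

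We use standard facts from real algebraic geometry [13]. A set defined by a first-order formula with rational coefficients is semialgebraic. Its dimension equals that of its closure, and equals the largest transcendence degree over $\mathbb Q$ of its points. Any generic point of such a set is an interior point. In particular, the Jacobian of $f$ has constant rank near a generic configuration.

### B. Target Formation and Control Objective

As in [1], the agents obey $\dot p_i=u_i$, with inputs expressed in a common frame. The target is
$$p_i^*(t)=\beta(t)Q(t)r_i+\delta(t),\tag{1}$$
where $r$ is a known nominal configuration. The parameters $\beta(t)\ne0$, $Q(t)\in SO(d)$ and $\delta(t)$ are continuously differentiable and are given only to the leaders, who also know their own positions. The objective is to reach and track (1) while every follower remains localizable.

## III. Localizability of Generic Formations

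### A. Transcendence Increments

In this section the network satisfies $(\mathrm G_0)$ and $p$ is generic. Let $q$ be admissible, with $f(q)=f(p)$ and the same leader positions. We will prove that $q=p$.

For a range-type agent $v$ there is a unique $s_v>0$ such that, for all $j\in\mathcal N_v$,
$$\|q_j-q_v\|=s_v\|p_j-p_v\|.\tag{2}$$
For a direction-type agent $v$, equality of the Gram matrices gives a unique $R_v\in O(d)$ such that, for all $j\in\mathcal N_v$,
$$q_j-q_v=\lambda_jR_v(p_j-p_v)\quad\text{for some }\lambda_j>0.\tag{3}$$
Any agent $j\neq v$, neighbor or not, is said to *fit* $v$ if it satisfies the applicable equation.

For $S\subseteq\mathcal V$, let $F_S$ be the field of real numbers that are algebraic over the coordinates of the points $p_j,q_j$ with $j\in S$. Define
$$\Delta_v(S)=\operatorname{trdeg}(F_{S\cup\{v\}}/F_S)-d .$$
This number cannot increase when $S$ is enlarged. Order a set $U\subseteq\mathcal V$, and let $U_{<v}$ be the set of predecessors of $v$. Since $p$ is generic,
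$$\sum_{v\in U}\Delta_v(U_{<v})=\operatorname{trdeg}(F_U/\mathbb Q)-d|U|\ge0 .\tag{4}$$
If $q\ne p$, we will find a set $U$ for which a random ordering violates (4).

A *similarity* is a map $T(z)=sRz+z_0$ with $s>0$ and $R\in O(d)$. A set $S$ is *coherent* if some similarity satisfies $q_j=Tp_j$ for all $j\in S$. If $|S|\ge d+1$, then $T$ is unique. If $|S|\ge d$, there are at most two choices, so $T$ has coefficients in $F_S$.

Two agents $j,l$ that fit $v$ are *matched* if $\{v,j,l\}$ is coherent. For range-type $v$ this means $\|q_j-q_l\|=s_v\|p_j-p_l\|$. For direction-type $v$ it means $\lambda_j=\lambda_l$. Thus, if the agents of $S$ fit $v$, then $S\cup\{v\}$ is coherent exactly when all pairs in $S$ are matched.

Put $k_0=5$ if $d=2$, and $k_0=d+2$ if $d\ge3$.

**Lemma 1.** *Let $S$ be a set of $k$ agents that fit $v$.*

*(a) $\Delta_v(S)\le d$ if $k=0$, and $\Delta_v(S)\le\max\{d+1-k,0\}$ if $k\ge1$.*

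*(b) If $S$ contains a matched pair, then $\Delta_v(S)\le\max\{d-k,0\}$.*

*(c) Suppose that $S\cup\{v\}$ is not coherent. Then $\Delta_v(S)\le-1$ if $k\ge k_0$, and also if $k\ge d+1$ and $S$ contains a matched pair.*

The proof is given in the Appendix.

### B. Averaging over a Neighborhood

**Lemma 2.** *Let $N$ be a set of $K$ agents that fit $v$, with $N\cup\{v\}$ not coherent. Let $S_k$ be a uniformly random $k$-subset of $N$. Then $\sum_{k=0}^K\mathbb E\,\Delta_v(S_k)<0$.*

*Proof.* Let $\alpha_k$ be the probability that $S_k$ has no matched pair. Let $\gamma_k$ be the probability that $S_k\cup\{v\}$ is coherent. Lemma 1 gives
$$\mathbb E\,\Delta_v(S_k)\le\begin{cases}d,&k=0,1,\\ d-k+\alpha_k,&2\le k\le d,\\ -1+\alpha_k+\gamma_k,&d+1\le k<k_0,\\ -1+\gamma_k,&k\ge k_0.\end{cases}$$
Put $\alpha=\alpha_2$ and $h=k_0-2$. We have $\alpha_k\le\alpha$ for $k\ge2$, and $2d+\sum_{k=2}^d(d-k)=B+1$. It therefore suffices to prove
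$$h\alpha+\sum_{k=d+1}^K\gamma_k<B+3-d.\tag{5}$$

*Suppose first that $\alpha\le1/h$.* We show that $\gamma_k\le1-k/K$ for $k\ge d+1$, by an injection like that of [9, Lemma 2.5]. Call a $k$-subset of $N$ *good* if its union with $v$ is coherent. Fix $z\in N$. For each good $S$ containing $z$, with similarity $T_S$, choose $o\in N$ with $q_o\ne T_Sp_o$. Set $S'=(S\setminus\{z\})\cup\{o\}$.

The set $S'$ avoids $z$. It is not good, because $(S\setminus\{z\})\cup\{v\}$ already determines $T_S$. If two good sets give the same $S'$, they share at least $k-1$ agents. Together with $v$ these determine the similarity, hence the agent $o$, so the two sets are equal. The number of good sets is therefore at most the number $\binom{K-1}{k}$ of $k$-sets avoiding $z$, as claimed. Consequently
$$\sum_{k=d+1}^K\gamma_k\le\frac{(K-d)(K-d-1)}{2K}=B+\frac32-d+\frac BK<B+2-d,$$
and (5) follows.

*Suppose now that $\alpha>1/h$.* We use Lovász's form of the Kruskal–Katona theorem [14]: a family of $\binom xk$ sets of size $k$, with real $x\ge k$, covers at least $\binom x2$ pairs. If $\gamma_k>0$, write $\gamma_k\binom Kk=\binom xk$ with $k\le x\le K$. All pairs in a good set are matched, so
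$$\gamma_k=\prod_{j=0}^{k-1}\frac{x-j}{K-j}\le\Big(\frac{x(x-1)}{K(K-1)}\Big)^{k/2}\le(1-\alpha)^{k/2}.$$
The left side of (5) is thus at most
$$G(\alpha)=h\alpha+\sum_{k\ge d+1}(1-\alpha)^{k/2}.$$
This function is convex on $[1/h,1]$, so it suffices to check the endpoints.

- For $d=2$ we have $h=3$, $G(1)=3$ and $G(1/3)=1+(2/3)^{3/2}/(1-\sqrt{2/3})<3.97$. The right side of (5) is $4$.
- For $d\ge3$ we have $h=d$, $G(1)=d$ and $G(1/d)\le1+2de^{-1/2}<1+1.22d$. Both are less than $(d^2-d+6)/2=B+3-d$. ∎

### C. Clusters and the Generic Theorem

Lemma 2 says nothing about an agent whose whole neighborhood is coherent. In a directed graph, such an agent cannot simply be deleted, since others may depend on sensing it. We now separate the agents that can be deleted from those that yield a negative increment in another way.

Call a sensing agent $v$ *interior* if $\mathcal N_v\cup\{v\}$ is coherent, say with similarity $T$. Its *cluster* is $C(v)=\{j:q_j=Tp_j\}$. We write $T_C$ for the similarity of a cluster $C$. Distinct clusters share at most $d$ agents. We need three more terms.

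- A *port* of $C$ is a member of $C$ that is not an interior agent with cluster $C$.
- A sensing agent $w$ is *tied* to $C$ if $w\in C$ and its parameter $s_w$ or $R_w$ equals the scale or the orthogonal part of $T_C$, respectively. Every other member of $C$ then fits $w$. An interior agent is tied to its own cluster.
- An interior agent $v$ is *idle* if it lies in only one cluster and every agent that senses $v$ is tied to $C(v)$.

Let $U$ be the set of agents that are not idle.

**Lemma 3.** *If $\mathcal V$ is not coherent, then every cluster has at least $K$ ports, and all ports belong to $U$.*

*Proof.* Let $C=C(v)$. In case (i) of Definition 2, take $K$ disjoint paths from $v$ to leaders. In case (ii), choose $z\notin C$ and use Menger's theorem to take $K$ internally disjoint paths from $v$ to $z$. On each path, select the first agent that is not interior with cluster $C$. Its predecessor is interior with cluster $C$, so the selected agent lies in $C$. This gives $K$ distinct ports.

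An idle port of $C$ would lie both in $C$ and in its own, different, cluster. This is impossible. ∎

**Lemma 4.** *Suppose that $\mathcal V$ is not coherent, and order $U$ uniformly at random. Then $\mathbb E\,\Delta_v(U_{<v})<0$ for every sensing agent $v\in U$.*

*Proof.* For any $K$-set in $U\setminus\{v\}$, the number of its members that precede $v$ is uniform on $\{0,\dots,K\}$. Given that number, they form a uniformly random subset.

*Case 1: $v$ is not interior.* Let $M_v$ be the set of agents in $U\setminus\{v\}$ that fit $v$. We claim that $|M_v|\ge K$ and that $M_v\cup\{v\}$ is not coherent. This is clear if $\mathcal N_v\subseteq U$.

Otherwise $v$ senses an idle agent and is tied to its cluster $C$. Hence $M_v$ contains at least $K-1$ ports of $C$. Since $v$ is not interior, some $j\in\mathcal N_v$ lies outside $C$. If $j\in U$, then $j\in M_v$. If $j$ is idle, then $v$ is also tied to $C(j)\neq C$. In that event $M_v$ contains $K-1>d$ ports of $C(j)$, and one of them lies outside $C$. Either way, $M_v$ contains $K-1$ members of $C$ and an agent outside $C$, which proves the claim.

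Incoherence is witnessed by $v$ and at most $d+1$ members of $M_v$. We can therefore choose $N\subseteq M_v$ as in Lemma 2. Since $\Delta_v(U_{<v})\le\Delta_v(U_{<v}\cap N)$, that lemma gives the result.

*Case 2: $v$ is interior.* Put $C=C(v)$, and let $P$ be a set of $K$ ports of $C$. They fit $v$, and all their pairs are matched. If $k$ of them precede $v$, Lemma 1 gives $\Delta_v(U_{<v})\le\psi(k)$, where $\psi(0)=\psi(1)=d$ and $\psi(k)=\max\{d-k,0\}$ for $k\ge2$. Moreover,
$$\mathbb E\,\psi=\frac{B+1}{K+1}=\frac12-\frac{3}{2(K+1)}.\tag{6}$$

Since $v$ is not idle, one of two alternatives holds. In each we choose an agent $w$ and a $K$-set $P'\subseteq U\setminus\{v\}$ containing $w$.

(A) The agent $v$ lies in a second cluster $C'$. Choose $w\in P\setminus C'$. Let $P'$ consist of $w$ and $K-1$ ports of $C'$ other than $v$.

(B) The agent $v$ lies in no second cluster, and it is sensed by an agent $w$ that is not tied to $C$. If $w$ were interior, then $v\in C(w)$ would force $C(w)=C$, and $w$ would be tied to $C$. So Case 1 applies to $w$. Let $P'$ consist of $w$ and $K-1$ members of $M_w\setminus\{v\}$.

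Let $P''$ be a $K$-subset of $P\cup\{w\}$ containing $w$. Let $\mathcal A$ be the event that $v$ is preceded by $w$, by at least $d+1$ members of $P'$, and by at least $d+1$ members of $P''$. For either of these two sets, the probability that $w$ precedes $v$ but at most $d$ members do is
$$\sum_{k=1}^d\frac1{K+1}\cdot\frac kK=\frac{B}{K(K+1)}.$$
Hence
$$\Pr(\mathcal A)\ge\frac12-\frac{2B}{K(K+1)}>\frac12-\frac1{K+1}.\tag{7}$$

On $\mathcal A$, at least $d$ members of $P$ precede $v$. Thus $\psi=0$, and $T_C$ has coefficients in $F=F_{U_{<v}}$. Also $q_v=T_Cp_v$. We show that $x=p_v$ satisfies a nonzero polynomial equation over $F$, which gives $\Delta_v(U_{<v})\le-1$.

In (A), the map $T_{C'}$ is also defined over $F$, and the equation is $T_Cx=T_{C'}x$.

In (B), $w$ and $d$ agents that fit it precede $v$, so $s_w$ or $R_w$ is defined over $F$. Since $v$ fits $w$, we have
$$\|T_Cx-q_w\|^2=s_w^2\|x-p_w\|^2\qquad\text{or}\qquad(T_Cx-q_w)\wedge R_w(x-p_w)=0 .$$
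Suppose that the applicable equation holds identically in $x$. The first then gives $T_Cp_w=q_w$ and shows that $T_C$ has scale $s_w$. For the second, the part linear in $x-p_w$ gives $T_Cp_w=q_w$. The quadratic part shows that the orthogonal part of $T_C$ is $\pm R_w$, and the sign is positive because $v$ satisfies (3) at $w$. In both cases $w$ is tied to $C$, a contradiction.

Thus $\mathbb E\,\Delta_v(U_{<v})\le\mathbb E\,\psi-\Pr(\mathcal A)$, which is negative by (6) and (7). ∎

**Theorem 1.** *Under $(\mathrm G_0)$, every generic configuration is regularly localizable, for every assignment of the five sensor types.*

*Proof.* Suppose that $q\ne p$. Then $\mathcal V$ is not coherent, since a similarity fixing $d+1$ generic leaders is the identity.

An agent that does not sense is a leader. It has $q_v=p_v$, and hence $\Delta_v\le0$. By (4) and Lemma 4, the set $U$ therefore contains no sensing agent. Every follower is then interior, and by Lemma 3 its cluster has at least $K$ ports, all of which are leaders. The similarity of that cluster is the identity. Hence $q=p$, a contradiction.

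The Jacobian has constant rank near $p$. If it had a kernel, the constant rank theorem would give a curve of configurations with the same readings and leader positions. This contradicts uniqueness. ∎

## IV. Localizability During the Transient

**Theorem 2.** *Under $(\mathrm G_c)$, the admissible configurations that are not regularly localizable form a semialgebraic set of codimension at least $c+1$ in $\mathbb R^{nd}$, for every assignment of the five sensor types.*

*Proof.* The set is defined by a first-order formula with rational coefficients. It suffices to show that every admissible $p$ of transcendence degree at least $nd-c$ is regularly localizable.

Choose a transcendence basis among the coordinates of $p$. Let $Z$ be the set of agents with a coordinate outside this basis, so $|Z|\le c$. The network on $\mathcal V\setminus Z$ satisfies $(\mathrm G_0)$ and has a generic configuration. Its reduced readings are among the entries of $f$. By Theorem 1, any competing configuration $q$ agrees with $p$ outside $Z$, and any kernel vector of the Jacobian vanishes outside $Z$.

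Let $v\in Z$ be a follower, and put $x=p_v$ and $y=q_v$. This agent has at least $K\ge\binom{d+2}{2}$ neighbors outside $Z$. They are generic, so a polynomial of degree at most two that vanishes at all their positions is zero. By (2) or (3), one of the expressions
$$\|z-y\|^2-s_v^2\|z-x\|^2,\qquad(z-y)\wedge R_v(z-x)$$
therefore vanishes identically in $z$. Either identity gives $y=x$.

Now let $\xi$ be the component of a kernel vector at $v$, and consider the same neighbors. If $v$ is range-type, the logarithmic derivatives of its distances have a common value $\sigma$. Hence
$$\xi^T(z-x)+\sigma\|z-x\|^2$$
vanishes at these neighbors. If $v$ is direction-type, its bearings span $\mathbb R^d$ and have a stationary Gram matrix. Thus $\dot g_{vj}=Ag_{vj}$ for a skew-symmetric $A$. Comparing this with $\dot g_{vj}=-(I-g_{vj}g_{vj}^T)\xi/d_{vj}$ shows that
$$(A(z-x)+\xi)\wedge(z-x)$$
vanishes at these neighbors. In both cases the polynomial is zero, and its linear part in $z-x$ gives $\xi=0$. ∎

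There are finitely many networks on subsets of $\mathcal V$, counting all choices of graphs, leaders and sensor types. Let $\Sigma\subset\mathbb R^{nd}$ be the closure of the set of configurations at which either two agents coincide, or one of these networks satisfies $(\mathrm G_1)$ but is not regularly localizable.

By Theorem 2 and $d\ge2$, the set $\Sigma$ has codimension at least two. It contains no generic configuration, and it is invariant under similarities.

**Corollary 1.** *Let $p(t)$, $t\ge0$, be any locally Lipschitz motion. For almost every $b\in\mathbb R^{nd}$, the motion $p(t)+b$ avoids $\Sigma$ for all $t\ge0$. It is then collision-free and regularly localizable at every instant at which $(\mathrm G_1)$ holds, even if the graph and sensor types switch arbitrarily.*

*Proof.* The exceptional offsets form the image of $[0,\infty)\times\Sigma$ under the locally Lipschitz map $(t,z)\mapsto z-p(t)$. This image has Hausdorff dimension at most $nd-1$. ∎

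## V. Control Design for the Agents

Fix a network satisfying $(\mathrm G_1)$ and a generic nominal configuration $r$. Assume that messages are relayed without delay. Follower $i$ then has the current readings of all agents reachable from it, and the positions and velocities of the reachable leaders.

The subnetwork on the agents reachable from $i$ also satisfies $(\mathrm G_1)$. Let $\hat p_i$ be the position of $i$ in any admissible configuration of this subnetwork that is consistent with the received data. Then $\hat p_i=p_i$ whenever $p\notin\Sigma$.

Each follower selects $d+1$ reachable leaders. It computes constant weights with $\sum_lw_{il}=1$ and $\sum_lw_{il}r_l=r_i$. By (1), $p_i^*=\sum_lw_{il}p_l^*$ at all times.

Choose $t_f>0$. For $t<t_f$, set $\phi(t)=(1-t/t_f)^2$ and $a(t)=2/(t_f-t)$. For $t\ge t_f$, set $\phi=0$ and $a=1$. Given a constant vector $\eta\in\mathbb R^{nd}$, use
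$$\begin{aligned}
u_l&=\dot p_l^*-a(p_l-p_l^*)+\phi\,\eta_l,&&l\in\mathcal V_l,\\
u_i&=\sum_lw_{il}\dot p_l-a\Big(\hat p_i-\sum_lw_{il}p_l\Big)+\phi\,\eta_i,&&i\in\mathcal V_f .
\end{aligned}\tag{8}$$
The followers store no estimates and are not given $\beta$, $Q$ or $\delta$.

**Theorem 3.** *Under the assumptions of this section, consider either $\eta=0$ and almost every $p(0)$, or any $p(0)\notin\Sigma$ and almost every $\eta$. Then (8) has a unique solution, and its inputs are continuous. At all times the agents are distinct, the network is regularly localizable, and $\hat p_i=p_i$ for every follower. Moreover, $p(t)=p^*(t)$ for $t\ge t_f$.*

*Proof.* Put $\varepsilon_l=p_l-p_l^*$ for leaders and $\varepsilon_i=p_i-\sum_lw_{il}p_l$ for followers. Then $\varepsilon=M(p-p^*)$ for a constant block triangular matrix $M$ with identity diagonal blocks. Outside $\Sigma$, the closed loop is $\dot\varepsilon=-a\varepsilon+\phi\eta$. Its solution is
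$$p(t)=p^*(t)+\phi(t)\big(p(0)-p^*(0)+tM^{-1}\eta\big).\tag{9}$$

For $t\ge t_f$, this equals $p^*(t)$, which is similar to $r$ and so lies outside $\Sigma$. For $t<t_f$, suppose that (9) equals a point $z\in\Sigma$.

- If $\eta=0$, this equation expresses $p(0)$ as a $C^1$ function of $(t,z)$.
- If $p(0)\notin\Sigma$ is fixed, then $t>0$, and the equation expresses $\eta$ as a $C^1$ function of $(t,z)$.

In both cases the exceptional values form a null set, because $\dim\Sigma\le nd-2$.

For all other values, (9) stays in the open set where the closed loop is linear. It is therefore the unique solution. The inputs are its time derivative, which is continuous. ∎

**Remark 1.** Computing $\hat p_i$ requires solving nonlinear equations in the relayed data. Theorem 3 shows that their solution is always the true position. It does not provide an efficient way of finding it.

## VI. Examples

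The first example is the construction of Lovász and Yemini [7], with leaders added.

**Proposition 1.** *Theorem 1 fails if $K$ is replaced by $d(d+1)-1$ in either case of Definition 2, even when all sensors measure distances and their full readings are used.*

*Proof.* Put $k=2B-1$. Replace each vertex of the complete bipartite graph $K_{k,k}$ by a $k$-clique, attaching one of its $k$ edges to each member of the clique. The resulting graph is $k$-connected [7], [9, Section 2.1]. Make every edge two-way, and let one clique be the leaders. This gives case (ii) with connectivity $k$. Removing the leaders' outgoing edges gives a $k$-rooted network, by the fan lemma.

At a generic configuration, the infinitesimal rigid motions of the other $2k-1$ cliques form a space of dimension
$$(2k-1)B=k^2+\tfrac12(k-1).$$
Only $k^2$ edges join different cliques. The Jacobian of the distances with respect to the followers therefore has a kernel. By the constant rank theorem, a continuum of configurations has the same distances and leader positions. ∎

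**Remark 2.** The codimension in Theorem 2 grows at the correct rate. A single follower that measures distances to $\kappa$ leaders is $\kappa$-rooted. It is ambiguous whenever the leaders lie on a hyperplane that does not contain it, and these configurations have codimension $\kappa-d$.

**Remark 3.** On the minimal layered graphs of [1], loss of regular localizability is unavoidable. Consider a follower with a distance sensor and exactly $d+1$ neighbors, using only upstream data. Suppose that the simplex of these neighbors starts with the orientation opposite to its target orientation. Every motion to the target then places them on a hyperplane at some time. At that time the follower has an indistinguishable mirror image, or it lies in the hyperplane and its Jacobian is singular. Such initial conditions form a nonempty open set.

## VII. Conclusion

For every mixture of the five sensor types, $d(d+1)+4$ disjoint paths to the leaders make a generic directed network localizable. One more path keeps it localizable throughout almost every motion, in the sense of Corollary 1. For both properties, the least sufficient number of paths is at least $d(d+1)$. We have not determined the exact thresholds. Efficient distributed solution of the localization equations and global bounds under measurement noise are also not addressed here.

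## Appendix: Proof of Lemma 1

Relabel $S=\{1,\dots,k\}$, and put
$$x=p_v,\quad y=q_v,\quad F=F_S,\quad \ell_j=\|p_j-x\|,\quad\lambda_j=\|q_j-y\|/\ell_j .$$
If $j,l$ are matched, then $\lambda_j=\|q_j-q_l\|/\|p_j-p_l\|\in F$.

We use one elementary fact. A point whose distances to $m\le d$ affinely independent points are given satisfies $m-1$ independent linear equations and a further nonzero quadratic one. Its transcendence degree over those data is therefore at most $d-m$.

### A. Bounds Common to All Sensors

The case $k=0$ is immediate. For $k\ge1$, every $\ell_j$ is algebraic over $F(y,\lambda_1)$. For a range-type sensor this holds because all $\lambda_j$ are equal. For a direction-type sensor, $\ell_1$ and the cosines of the angles at $v$ are algebraic over this field, and the law of cosines gives a monic quadratic for each $\ell_j$. Hence
$$\Delta_v(S)\le\max\{d-k,0\}+\operatorname{trdeg}(F(\lambda_1)/F).$$
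This proves (a) for $k\le d$. Choosing agent $1$ in a matched pair proves (b). From now on, $k\ge d+1$.

### B. Range-Type Sensors

Let $x_0\in F^d$ be the circumcenter of $p_1,\dots,p_{d+1}$. Put $\sigma=s_v^2$ and $w=\sigma(x-x_0)$. Equation (2) becomes
$$\|w-\sigma(p_j-x_0)\|^2=\sigma\|y-q_j\|^2,\qquad j\in S.\tag{10}$$
Subtracting the equation for $j=1$ and dividing by $\sigma$ gives
$$-2w^T(p_j-p_1)+\sigma\big(\|p_j-x_0\|^2-\|p_1-x_0\|^2\big)=\|y-q_j\|^2-\|y-q_1\|^2.\tag{11}$$

The right side is affine in $y$. For $j\le d+1$ the coefficient of $\sigma$ vanishes, so $w$ is an affine function of $y$ over $F$. Equation (10) with $j=1$ is then a quadratic for $\sigma$ with nonzero leading coefficient. Thus $x$ is algebraic over $F(y)$, which proves (a).

In both cases of (c), $\sigma$ is also an affine function of $y$ over $F$. If there is a matched pair, then $\sigma\in F$. If $k\ge d+2$, use (11) with $j=d+2$, where the coefficient of $\sigma$ is nonzero because $d+2$ generic points do not lie on a sphere.

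Suppose that $\Delta_v(S)\ge0$. Then the coordinates of $y$ are algebraically independent over $F$, so (10) holds as a polynomial identity in $y$. Its left side has degree at most two, which forces $\sigma$ to be constant. The affine map $A(z)=x_0+w(z)/\sigma$ now satisfies
$$\sigma\|A(z)-p_j\|^2=\|z-q_j\|^2\qquad\text{for all }z\text{ and all }j\in S.$$
Thus $A$ is a similarity with $A(q_j)=p_j$ and $A(y)=x$. So $S\cup\{v\}$ is coherent, which proves (c).

### C. Direction-Type Sensors

If $S\cup\{v\}$ is coherent, its similarity is defined over $F$, and $\Delta_v(S)\le0$. Assume therefore that the $\lambda_j$ are not all equal, and relabel so that $\lambda_1\ne\lambda_2$. Put
$$D_{jl}=\|p_j-p_l\|^2,\qquad E_{jl}=\|q_j-q_l\|^2,\qquad t_j=\lambda_j\ell_j^2 .$$
Expanding (3) gives
$$E_{jl}-\lambda_j\lambda_lD_{jl}=(\lambda_j-\lambda_l)(t_j-t_l).\tag{12}$$

Let $L=F(\lambda_1,\dots,\lambda_k)$. By (12), all differences $t_j-t_l$ lie in $L$. When $\lambda_j=\lambda_l$, this follows by passing through an index with a different value.

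Subtract the equations $\|x-p_j\|^2=t_j/\lambda_j$ for $j\le d+1$ from one another. This gives $x=x'+t_1x''$ with $x',x''\in L^d$. Here $x''\ne0$, because
$$-2(p_2-p_1)^Tx''=1/\lambda_2-1/\lambda_1 .$$
The equation $\|x-p_1\|^2=t_1/\lambda_1$ is then a nonzero quadratic for $t_1$. Hence $x$ is algebraic over $L$.

By (3), the vectors $q_j-y$ span $\mathbb R^d$, so $d$ of the points $q_j$ are affinely independent. Their distances $\lambda_j\ell_j$ from $y$ are algebraic over $L$, and hence so is $y$. Therefore
$$\Delta_v(S)\le\operatorname{trdeg}(L/F)-d.\tag{13}$$

We claim that $\operatorname{trdeg}(L/F)\le2$. If no two of the $\lambda_j$ are algebraically independent over $F$, this is clear. Otherwise, relabel so that $\lambda_1,\lambda_2$ are independent. If $\lambda_j$ differs from both, then (12) gives
$$\frac{E_{1j}-\lambda_1\lambda_jD_{1j}}{\lambda_1-\lambda_j}+\frac{E_{j2}-\lambda_j\lambda_2D_{j2}}{\lambda_j-\lambda_2}=\frac{E_{12}-\lambda_1\lambda_2D_{12}}{\lambda_1-\lambda_2}.$$
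As a rational function of $\lambda_j$, the left side has a pole at $\lambda_1$, because $E_{1j}\ne\lambda_1^2D_{1j}$. The equation is thus nontrivial, and $\lambda_j$ is algebraic over $F(\lambda_1,\lambda_2)$. This proves the claim.

Now (13) proves (a) for all $d$, and (c) for $d\ge3$. If $d=2$ and $S$ contains a matched pair, apply (13) to that pair together with one agent having a different $\lambda_j$. For this triple, $\operatorname{trdeg}(L/F)\le1$. Monotonicity of $\Delta_v$ gives (c).

### D. Direction-Type Sensors in the Plane

It remains to treat $d=2$ and $k=5$, with all $\lambda_j$ distinct. Larger $k$ follows by monotonicity.

Identify $\mathbb R^2$ with $\mathbb C$. After conjugating $q$ if necessary, (3) reads $\omega(q_j-y)=\lambda_j(p_j-x)$ with $|\omega|=1$. Put $\mu=-\omega\bar x$, $\nu=-\omega y$ and $\tau=\operatorname{Im}(\omega y\bar x)$. Then
$$\operatorname{Im}(\omega q_j\bar p_j+\mu q_j+\nu\bar p_j)+\tau=0,\qquad j=1,\dots,5,\tag{14}$$
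$$\tau|\omega|^2=\operatorname{Im}(\mu\nu\bar\omega).\tag{15}$$
Let $W\subset\mathbb C^3\times\mathbb R$ be the real solution space of (14) in the unknowns $(\omega,\mu,\nu,\tau)$. It is defined over $F$.

We first show that $\dim W\le3$. The coefficient columns of (14) include, up to sign, the independent columns $1$, $\operatorname{Re}p_j$ and $\operatorname{Im}p_j$. If the rank were three, both $q_j$ and $q_j\bar p_j$ would be complex combinations of $1,p_j,\bar p_j$. Write $q_j=c_1p_j+c_2\bar p_j+c_3$. Then $c_1|p_j|^2+c_2\bar p_j^{\,2}$ would be such a combination as well.

The functions $1,z,\bar z,|z|^2,\bar z^2$ are linearly independent, and so are their value vectors at five generic points. Hence $c_1=c_2=0$, and all $q_j$ coincide. This is impossible, since the vectors $q_j-y$ span the plane. So the rank is at least four, and $\dim W\le 3$.

Suppose that $\Delta_v(S)\ge0$. The points $x=-\overline{\mu/\omega}$ and $y=-\nu/\omega$ depend only on the real line through $(\omega,\mu,\nu,\tau)$. That line therefore has transcendence degree at least two over $F$. It follows that $\dim W=3$ and that the homogeneous cubic equation (15) holds on all of $W$.

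Since $\dim W>2$, the space $W$ contains a nonzero vector with first component zero. By (14), its second and third components are not both zero. Moving our solution along this vector gives $(\xi,\zeta)\ne(0,0)$ such that
$$\operatorname{Im}\big[\omega(q_j-y-t\zeta)\,\overline{(p_j-x-t\xi)}\big]=0\qquad\text{for all real }t\text{ and all }j.$$

The coefficient of $t^2$ shows that $\xi=b_1e$ and $\omega\zeta=b_2e$, for some complex $e\ne0$ and real $(b_1,b_2)\ne(0,0)$. The coefficient of $t$ then gives
$$(b_2-\lambda_jb_1)\operatorname{Im}\big[e\,\overline{(p_j-x)}\big]=0 .$$
The $\lambda_j$ are distinct, so the first factor vanishes for at most one $j$. Four of the $p_j$ therefore lie on the line $x+\mathbb Re$, contrary to genericity. Hence $\Delta_v(S)\le-1$. ∎
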